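# Repeated histories and better-than-random volatility in the minority game at large memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the original minority game, with binary strategies, one-point scoring and real histories, does better than coin tossing at large memory, for every fixed number $s\ge2$ of strategies per agent. Let the number of agents $N$ tend to infinity, with memory $C_0\log_2N\le m\le N^{o(1)}$ for a large absolute constant $C_0$. At all times from $N^{21}$ up to any fixed power of $2^m$, the variance of the attendance, taken over the draw of strategies and the play, is
$$\frac N4\Big[1-(c_s+o(1))\frac N{2^m}\Big].$$
The constant $c_s$ is explicit and lies between $1-1/s$ and $5(1-1/s)$. The proof does not reach the region where $2^m$ is comparable to $N$.

## 1. Introduction

Simple adaptive agents can coordinate without communicating. The standard example is the minority game of Challet and Zhang [1], a binary version of Arthur's bar problem [2]. Simulations show that its fluctuations, or volatility, can be smaller than if every agent tossed a coin [3]. Analytic accounts of this effect have been heuristic, or have treated modified games.

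Here we prove the effect for the unmodified game and find its exact leading size. We assume that the memory is at least a large multiple of $\log N$, and we average over the draw of strategies. The reduction comes from histories which recur before the agents have forgotten their previous occurrence. We compute this contribution at early times. We then show that it persists up to any fixed power of $2^m$, far beyond the time scale on which histories are reused.

## 2. Minority Model

Let $N$ be odd and put $P=2^m$. Strategy $j\le s$ of agent $i\le N$ prescribes an action $a_{ij}^\mu=\pm1$ for each history $\mu\in\{\pm1\}^m$. These entries are independent fair signs, drawn once. We call $a^\mu$ the *column* of $\mu$.

The scores $U_{ij}$ start at zero, and the first history is uniform. At turn $t$, agent $i$ plays her highest-scoring strategy $J_i(t)$, breaking ties uniformly at random. Then
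$$A(t)=\sum_i a^{\mu(t)}_{iJ_i(t)},\qquad b(t)=-\operatorname{sgn}A(t),\qquad U_{ij}(t+1)=U_{ij}(t)+b(t)a_{ij}^{\mu(t)} .$$
The history $\mu(t+1)$ consists of the last $m$ outcomes $b$. By symmetry the attendance $(N+A(t))/2$ has mean $N/2$, so its variance is $\sigma^2(t)=\frac14\mathbb E A(t)^2$. Coin tossing gives $N/4$.

Johnson, Hart and Hui [4] explained the dip below $N/4$ by cancellation between crowds and anticrowds. They found that the dip disappears as $s$ grows, and reported a data collapse in the variable $2^{m+1}/(Ns)$. At large $m$, counting anticorrelated strategies suggests $4\sigma^2/N\approx1-cN/P$. The estimate of Ref. [5] has $c=2$ for $s=2$, and that of Ref. [6] has $c=1/2$.

The game has been solved by the methods of statistical mechanics when histories are drawn at random [7] and payoffs are linear [8,9]. Expanding that solution gives $c=2(1-1/s)$. Real histories change the answer. Challet and Marsili [10] treated them with a fitted distribution of history frequencies. Coolen [11] derived generating functional equations, from which the volatility is extracted approximately. We know of no earlier proof that the original game beats coin tossing at large $N$, in any range of $m$.

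## 3. Effects of Repeated Histories

We describe the mechanism first. A history met for the first time has an unused column, so $A^2$ has mean exactly $N$. Let $X<0$ be the total payoff of the played strategies at that turn, divided by $\sqrt N$.

Suppose the history recurs $\tau N$ turns later. A fraction $\Gamma$ of the agents play the same strategy as before. In addition, the points awarded on the first occasion push a crowd towards the side which won. The scaled excess on that side is therefore $Y+G$, where $Y$ has correlation $\Gamma$ with $X$ and $G$ measures the crowd. We shall prove the fluctuation–response relation $G=2\beta(\Gamma-1/s)$, where $\beta=\sqrt{2/\pi}$. Hence
$$\mathbb E[(Y+G)^2\mid X<0]-1=G^2-2\beta\Gamma G=-2\beta G/s\le0. \tag{1}$$
If the same side wins again, the next history is also a repeat. Repeats thus come in runs of geometric length.

To state the result, take $s$ independent standard Brownian motions and give the highest one the drift $-\beta$. Subtracting their mean gives a diffusion $Z$ with stationary density proportional to $e^{-2\beta\max z}$ (see [12]). Let $\Gamma(\tau)$ be the stationary probability that the same coordinate is highest at times $0$ and $\tau$. For standard normal $X,Y$ with correlation $\gamma\in[1/s,1]$, put
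$$q(\gamma)=2\,\mathbb P\big(X<0,\ Y+2\beta(\gamma-1/s)<0\big).$$

**Theorem.** *Fix $s\ge2$ and $\kappa\ge1$. Let $N\to\infty$ through odd values, with $m\ge C_0\log_2N$ and $m=N^{o(1)}$. Then, uniformly for $N^{21}\le t\le2^{\kappa m}$,*
$$\sigma^2(t)=\frac N4\Big[1-(c_s+o(1))\frac N{2^m}\Big],\qquad c_s=\frac4{\pi s}\int_0^\infty\frac{\Gamma(\tau)-1/s}{1-q(\Gamma(\tau))}\,d\tau . \tag{2}$$
*Moreover $1-1/s<c_s<5(1-1/s)$.*

We take $C_0=1000$ and have not tried to optimize any exponent.

The bounds on $c_s$ can be proved at once. Let $j$ be the highest coordinate at time $0$. Then $\mathbb EZ_j(\tau)$ has derivative $-\beta(\Gamma(\tau)-1/s)$ and tends to zero. Also $\max Z$ has a Gamma law with shape $s-1$ and rate $2\beta$. Thus
$$\int_0^\infty(\Gamma-1/s)\,d\tau=\frac{s-1}{2\beta^2},$$
and $c_s$ is $1-1/s$ times a weighted average of $1/(1-q)$. For $\gamma\le3/4$ we have $q\le1-\pi^{-1}\arccos\frac34$. For $\gamma\ge3/4$ we have $q\le2\mathbb P(Y<-\beta/2)$. Hence $0<q<0.78$, which gives the bounds.

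So for each fixed $s$ and large $N$, the volatility curve goes below the coin-toss line and then rises towards it. The deficit does not collapse in the variable $2^{m+1}/(Ns)$, since that would need $c_s\propto s$. Replacing $q$ by $1/2$ in (2) recovers the random-history value $2(1-1/s)$. A rough numerical quadrature gives $c_2\approx1.3$, in line with the observation that real histories lower the volatility [10].

Sections 4–8 prove (2). Constants $c,C>0$ may depend on $s$ and $\kappa$. A probability is *negligible* if it is $O(P^{-k})$ for every $k$. Examples are $e^{-N^c}$ and $e^{-cm^2}$.

## 4. Relaxation of the Scores

Call a turn *fresh* if its history has not occurred before, and a *repeat* otherwise. Write $e(t)=b(t)a^{\mu(t)}$ for the array of payoffs. At a fresh turn, given the past and the strategies played:

- $b(t)$ is a fair sign, independent of $e(t)$;
- the played payoffs $d(t)=(e_{iJ_i(t)}(t))_i$ are uniform on $\{d\in\{\pm1\}^N:\sum_i d_i<0\}$;
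- the other entries of $e(t)$ are independent fair signs, which we call *coins*.

In the *ideal game* every turn follows this rule. The vectors $d(t)$ are then independent. Given them, agents with fixed initial scores evolve independently, and agent $i$ uses only the row $(d_i(t))_t$.

We record an agent's scores as a vector $u$ with its mean subtracted. Differences of scores are even integers. Let $\chi(u)$ be the uniform probability vector on the highest coordinates, and put $\tilde\chi=\chi-1/s$. One ideal agent is a Markov chain $Q$ which takes the step $v\in\{\pm1\}^s$ with probability
$$2^{-s}\big(1-\beta_N\langle\chi(u),v\rangle\big),\qquad \beta_N=-\mathbb Ed_1=\beta N^{-1/2}+O(N^{-3/2}).$$

**Lemma 1.** *Let $V(u)=\exp(\theta\sqrt{1+|u|^2/N})$ with $\theta>0$ small. Then $Q^nV\le C+e^{-cn/N}V$. Two ideal games can be coupled so that, for every $i$,*
$$\mathbb P(U_i(n)\ne U_i'(n))\le C\big(V(U_i(0))+V(U_i'(0))\big)e^{-cn/N}.$$

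*Proof.* Since $\max u\ge c|u|$, Taylor expansion gives $QV\le(1-c/N)V+C/N$. This proves the first claim.

Run both games with the same $d$. By the standard drift-and-coupling argument [13], it suffices to show that two copies of an agent, started within $M\sqrt N$ of the origin, meet within $2N$ turns with probability at least $c(M)$.

We use *steering*. Biasing the coins by $O(N^{-1/2})$ for $O(N)$ turns costs bounded relative entropy. So an event of biased probability at least $1/2$ has true probability at least $c$.

For the first $N$ turns let the copies use independent coins. Give the coin of strategy 1 the mean $B/\sqrt N$, and the others the mean $-B/\sqrt N$. Whichever strategy is played, each margin $u_1-u_j$ has drift between $(B-1)/\sqrt N$ and $2B/\sqrt N$. For large $B$, all margins end in $[\sqrt N,3B\sqrt N]$ with probability at least $0.9$.

Afterwards, while strategy 1 leads in both copies, use independent coins for strategy $j$ until its two margins agree, and equal coins from then on. Bias the independent coins so as to raise the smaller margin. With a large enough bias, all margins meet before any is lost, with probability at least $0.9$. ∎

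Let $\pi$ be the stationary law of $Q$. Let $\nu$ be the stationary law of the ideal game, in which the history is uniform and independent of the scores.

For a signed measure $\lambda$ on score vectors, let $\|\lambda\|$ be its $\ell^1$ norm and $T_v\lambda$ its shift by a step $v$. Put $\|\nabla\lambda\|=\max_v\|T_v\lambda-\lambda\|$. Summing along lines shows that each hyperplane $u_j-u_{j'}=y$ has $|\lambda|$-mass at most $\|\nabla\lambda\|$. Since $\chi$ changes only next to such hyperplanes, $\|\nabla(\chi_j\lambda)\|\le C\|\nabla\lambda\|$.

**Lemma 2.** *We have $\|\lambda Q-\lambda\|\le C\|\nabla\lambda\|$, and for $n\ge1$,*
$$\|\nabla(\lambda Q^n)\|+\|(T_v\lambda-\lambda)Q^n\|\le\frac{C\|\lambda\|}{\sqrt{\min(n,N)}},\qquad \|\nabla(\lambda Q^n)\|\le C\|\nabla\lambda\|+\frac{C\|\lambda\|}{\sqrt N}.$$

*Proof.* Write $Q=Q_0+\beta_NQ_1$, where $Q_0$ takes fair steps and
$$\lambda Q_1=-2^{-s}\sum_{v,j}v_j(T_v-I)(\chi_j\lambda).$$
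Thus $\|\lambda Q_1\|\le C\|\nabla\lambda\|$, which gives the first claim. Binomial estimates bound both $\|\nabla(\lambda Q_0^n)\|$ and $\|\lambda Q_1Q_0^n\|$ by $C(n+1)^{-1/2}\|\lambda\|$.

Now use $Q^n=Q_0^n+\beta_N\sum_{k<n}Q^kQ_1Q_0^{n-1-k}$. Both $g_n=\|\nabla(\lambda Q^n)\|$ and $g_n=\|(T_v\lambda-\lambda)Q^n\|$ satisfy
$$g_n\le g_n^0+CN^{-1/2}\sum_{k<n}(n-k)^{-1/2}g_k,$$
where $g^0_n$ is the same quantity for $Q_0$. Iteration gives the bounds for $n\le N$. For larger $n$, apply them to the last or the first $N$ steps. ∎

In particular, after at least $cN$ ideal turns from any start,
$$\mathbb P(u_j-u_{j'}=y)\le C/\sqrt N\qquad(j\ne j'). \tag{3}$$

Let $\Gamma_N(\ell)=\mathbb P(J(0)=J(\ell))$ for a stationary agent, and put $G_N=2\beta(\Gamma_N-1/s)$.

**Lemma 3.** *Start an agent from $\pi$. At $R$ given turns $t_l$, replace the $Q$-step by a given step $v_l$. Up to an $\ell^1$ error $O(R^2/N)$, her law at time $t$ is*
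$$\pi+2\beta_N\sum_{t_l<t}\big(\langle\tilde\chi,v_l\rangle\pi\big)Q^{t-t_l}. \tag{4}$$
*Also $0\le G_N(\ell)\le Ce^{-c\ell/N}$, $\ 1-\Gamma_N(\ell)\le C\ell/\sqrt N$, and $\Gamma_N(\lceil\tau N\rceil)\to\Gamma(\tau)$.*

*Proof.* Let $H(u)$ be the indicator of a tie for the lead, and define the probability law
$$\pi^*(u)\propto e^{-2\beta_N\max u}\,(1-\beta_NH(u)).$$
Expand $\pi^*Q(u)/\pi^*(u)-1$ in powers of $\beta_N$. With $v$ a fair step, the linear coefficient is
$$2\mathbb E[\max u-\max(u-v)]-\mathbb E\langle\chi(u-v),v\rangle-\mathbb EH(u-v)+H(u).$$
There are three cases.

- Suppose strategy $j$ leads by at least 4. The linear coefficient vanishes. The quadratic one is $2\mathbb E(v_j-\bar v)^2-2\mathbb E[(v_j-\bar v)v_j]=0$, where $\bar v$ is the mean coordinate.
- Suppose the lead is 2 or 0, and no third score is within 6 of the top. The linear coefficient is $0+\frac14-\frac14+0$ or $-1+\frac12-\frac12+1$, and both vanish. This region has mass $O(N^{-1/2})$.
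- The remaining region has mass $O(1/N)$.

These mass bounds also hold with the weight $V$. So $\zeta=\pi^*Q-\pi^*$ satisfies $\sum_u|\zeta(u)|V(u)=O(N^{-3/2})$. Since $\pi-\pi^*=\sum_n\zeta Q^n$, Lemmas 1 and 2 give
$$\|\pi-\pi^*\|=O(N^{-1/2}),\qquad\|\nabla(\pi-\pi^*)\|=O(1/N).$$
The relation
$$T_v\pi=\pi+2\beta_N\langle\tilde\chi,v\rangle\pi+O(1/N)$$
holds for $\pi^*$ by inspection, and hence holds for $\pi$. By Lemma 2, each correction term $\lambda$ in (4) has $\|\nabla\lambda\|=O(1/N)$. Thus $T_v\lambda$, $\lambda$ and $\lambda Q$ agree up to $O(1/N)$. Induction on the replaced turns proves (4).

Exchanging two labels after their first tie shows that $J(0)$ is at least as likely as any other label to be $J(\ell)$. So $G_N\ge0$. The two upper bounds follow from Lemma 1 and (3).

Finally, the rescaled stationary chains are tight, and by (3) they spend vanishing time near ties. Every limit therefore solves the martingale problem for $Z$, with the initial density obtained from $\pi^*$. The solution is unique by Girsanov's theorem. ∎

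## 5. Attendance at Repeated Histories

A *marked game* has $R=N^{o(1)}$ prescribed marked turns, and its other turns are ideal. At a marked turn, $e(t)$ is a prescribed sign times a prescribed member of a list of independent uniform columns. A column may be used more than once.

We start from zero scores, with no marks in the first $cN$ turns. This covers a start from $\nu$, since $N^2$ ideal turns produce $\nu$ up to negligible error.

**Lemma 4.** *An agent in the marked game can be coupled to an ideal agent who uses the same row of $d$ and is independent of the marked columns. With probability $1-O(N^{-c})$ the two always play the same strategy, and their scores agree except within $N^{1/4}$ turns after a mark.*

*Proof.* Construct the ideal agent first. When the scores agree, the marked agent copies her tie-breaks and coins. Otherwise, while they have a common leader, she copies the coin of each strategy whose margins from the leader agree. In all other cases she uses independent coins.

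A mark changes each difference of margins by at most 4. Between marks, while the leader is unchanged, the difference is a lazy symmetric walk absorbed at zero. The probability that it is nonzero for more than $N^{1/5}$ such turns in total is $O(RN^{-1/10})$.

By (3), the ideal agent's lead exceeds $N^{1/4}$ at every mark, except with probability $O(RN^{-1/4})$. Outside these events, all differences vanish before either leader can change. ∎

A *test* $l$ consists of a marked column $v^l$ and a rule by which each agent selects a label $J_i^l$ from her own score path and private randomness. Its value is $y_l=N^{-1/2}\sum_iv^l_{iJ^l_i}$. Let $\hat J^l$ be the label selected by the ideal agent of Lemma 4.

**Lemma 5.** *Take $N^{o(1)}$ tests with $\mathbb P(J^l\ne\hat J^l)\le N^{-c}$. Then $(y_l)$ can be coupled to a Gaussian vector with means $\mathbb Ey_l$, so that their distance is at most $N^{-c'}$ except with probability $e^{-N^{c'}}$. The covariance is $\mathbb P(\hat J^l=\hat J^{l'})$ for tests on the same column, and zero otherwise.*

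*Proof.* We first control the dependence between rows of $d$. The law $\gamma$ of $d(t)$ has density at most 2 with respect to fair signs, so it is sub-Gaussian. Hence, for every law $\lambda$, the relative entropies of the marginals satisfy
$$\sum_i\mathrm{KL}(\lambda_i|\gamma_i)\le C|\mathbb E_\lambda d-\mathbb E_\gamma d|^2\le p\,\mathrm{KL}(\lambda|\gamma)$$
with an absolute constant $p$. By the Gibbs variational principle (this is the duality of [14]),
$$\mathbb E\prod_if_i(d_i)\le\prod_i\|f_i\|_p\qquad(f_i\ge0).$$
Integrating one turn at a time extends this to functions of whole rows. So sums of bounded functions of the separate rows obey Bernstein's inequality, with changed constants.

Now condition on $d$. The conditional mean $M_i$ of $v^l_{iJ_i^l}$ satisfies $\mathbb E|M_i|\le2N^{-c}$, because it vanishes when $J^l$ is replaced by $\hat J^l$. Bernstein's inequality puts $N^{-1/2}\sum_iM_i$ within $N^{-c'}$ of $\mathbb Ey_l$, except with probability $e^{-N^{c'}}$. It likewise puts the conditional covariances within $N^{-c'}$ of the stated ones.

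Given $d$, the agents are independent, and we apply Zaitsev's theorem [15]. In coupling form it reads as follows. A sum of independent centred vectors in $\mathbb R^n$, each of norm at most $h$, can be coupled to a Gaussian of the same covariance so that their distance exceeds $x$ with probability at most $Cn^{5/2}\exp(-x/(Cn^{5/2}h))$. Here $n=N^{o(1)}$ and $h=N^{-1/2+o(1)}$.

The covariance is then corrected using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ in operator norm. ∎

Fix a string $\mathbf b$, made of an initial history and a sequence of outcomes. Mark the turns whose history occurs more than once, and put $e(t)=b(t)a^{\mu(t)}$ there. Write $y=A/\sqrt N$. If $n_u$ turns are unmarked, then for any event $E$,
$$\mathbb P(\text{the game produces }\mathbf b,\ E)=2^{-m-n_u}\,\mathbb P_{\rm marked}\big(b(t)y(t)<0\text{ at all marks},\ E\big). \tag{5}$$

Suppose the start is $\nu$ and there are $N^{o(1)}$ marks. By Lemmas 3–5, the marked values $y(t)$ are approximated by Gaussians $Y(t)$. These are independent for different histories, and for visits to the same history,
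$$\mathbb EY(t)=\sum_{t'<t,\ \mu(t')=\mu(t)}b(t')G_N(t-t'),\qquad \operatorname{Cov}(Y(t),Y(t'))=\Gamma_N(|t-t'|). \tag{6}$$
So if $\mathbf b$ has $f$ fresh turns,
$$\mathbb P(\text{the game produces }\mathbf b)\le2^{-m-f}\Big(\prod_\mu F_\mu+e^{-N^c}\Big). \tag{7}$$
The product runs over repeated histories, and
$$F_\mu=2\,\mathbb P\big(b(t)Y(t)<N^{-c}\text{ at all visits to }\mu\big)\le1+N^{-c}.$$
If the first two visits to $\mu$ have the same outcome, then $F_\mu\le0.8$, because $q<0.78$.

## 6. Escape from Cycles

We must exclude the possibility that the history is trapped in a cycle, or in a network of cycles.

Put $w=\lfloor m/3\rfloor$. Consider a text of at most $N^{23}$ letters, written by one or more plays of the game. Each play begins with a *restart*, which writes its initial history. A word is *new* if it has not appeared earlier in the text. At each position the play is *free* or *bound*:

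- It is bound at a restart.
- A bound play *escapes*, becoming free with age 0, as soon as its last $2w$ letters form a new word.
- A free play of age at least $w$ *fails*, becoming bound, if its last $w$ letters are not new. It may escape again at once.

Every free turn is fresh, since its history contains either the word that caused the escape or a new $w$-word. So a free play writes fair letters. Each free period therefore ends in failure with conditional probability at most
$$\varepsilon=N^{46}2^{-w}\le P^{-1/4}. \tag{8}$$

Call a $(2w-1)$-word a *fork* if both its one-letter continuations have appeared. Forks are created only within an initial history or at age at most $w$. Thus $n$ restarts and failures create at most $2mn$ forks. During a bound stretch the forks do not change, and at any other word at most one outcome keeps the play bound.

**Lemma 6.** *Start from $\nu$. For each $k$ there is $C$ such that, with probability $1-O(P^{-k})$, at most $m^C$ of the first $N^{21}$ turns are repeats.*

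*Proof.* By (8) we may assume at most $4k$ failures. All repeats then lie in at most $4k+1$ bound stretches. In this proof the *word* at a turn means the last $2w-1$ letters.

Let $\rho\ge m^3$ be a fixed power of $m$. Suppose that, when a stretch begins, there have been at most $\rho$ forks, $\rho$ bound turns, and $\rho$ occurrences of any word. We show that the stretch lasts at most $\rho^{21}+1$ turns, up to negligible probability. The next stretch then satisfies the hypothesis with $\rho^{22}$, and induction finishes the proof.

Two preliminary bounds hold up to negligible probability. First, the stretch has at most $m^2$ fresh turns at non-forks, since each causes an escape with probability at least $1/2$.

Second, choose $h$ with $2\rho\le2^h<4\rho$. Whenever the last $m-h$ letters are new, this turn and the next $h$ are fresh. The first $h$ letters lead to a non-fork with probability at least $1/2$, so the play escapes with probability at least $1/4$. Hence the stretch creates at most $m^3$ new strings of length $m-h$. It follows that at most $8\rho^2$ histories in the stretch end in any given word.

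Stop when some word has been visited $\rho^9$ times in the stretch, or after $\rho^{21}$ turns, and suppose the play is still bound. We claim that $\prod_\mu F_\mu\le e^{-c\rho^{12}}$.

*Case 1: the stretch has lasted $\rho^{21}$ turns.* It has visited at least $\rho^{12}$ words. So at least $\rho^{12}/2$ repeated histories end in non-forks. Each of these has always had the same outcome, and has $F_\mu\le0.8$.

*Case 2: a word has $\rho^9$ visits.* Let $z$ be the largest absolute sum of the outcomes at one word during the stretch. A word with $n$ visits gives each successor at least $(n-z)/2-1$ visits. So all $2^h$ words reachable in $h$ steps have at least $2^{-h}\rho^9-z-2$ visits. One of them is not a fork, and has at most $z$ visits. Hence $z\ge c\rho^8$.

At some single history the absolute sum of outcomes is therefore at least $c\rho^6$. Consider the visit $t$ at which it is first largest. Within the stretch $G_N=G_N(0)+O(N^{-1/3})$, and at most $\rho$ visits precede the stretch. So (6) gives $b(t)\mathbb EY(t)\ge c\rho^6$, and $F_\mu\le e^{-c\rho^{12}}$.

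It remains to sum (7). At most $2\rho^{10}$ repeats have an outcome different from the first outcome at their history, since within the stretch this requires a fork. Given these times and the length, the string is determined by its initial history and fresh letters. The weights $2^{-m-f}$ thus sum to at most $e^{\rho^{11}}$, and the total probability is negligible. ∎

Let $t_0$ be the first repeat, with $\mu(t_0)=\mu(t_0-\ell)$. Let $t_1\ge t_0$ be the first turn with $b(t_1)\ne b(t_1-\ell)$. We call $[t_0,t_1]$ the *first run* and $\ell$ its *lag*.

**Lemma 7.** *Start from zero scores or from $\nu$. With probability $1-o(1/P)$, all repeats among the first $N^{21}$ turns lie in the first run. Given values of $(t_0,\ell)$ have probability at most $1/P$. For $m\le\ell<t_0\le N^{21}$ their probability is $(1+o(1))/(2P)$.*

*Proof.* Letters written at fresh turns are fair, and the match $\mu(t_0)=\mu(t_0-\ell)$ has probability $1/P$.

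Suppose the next repeat after the run is $\mu(t_2)=\mu(t_3)$, and fix $t_0,t_1,t_2,t_3,\ell$. Given the first match, the string is $\ell$-periodic on $I=[t_0-\ell-m,t_1)$. Its free variables are the letters before $I$, those in one period, and those in $(t_1,t_2)$. If $t_2-t_1>m/6$, the second match has probability $O(2^{-m/6})$.

Otherwise the $\lfloor5m/6\rfloor$ letters ending with $b(t_1)$ also occur ending at some $t_4<t_1$.

- If $\ell\le m/2$, then $b(t_4)\ne b(t_4-\ell)$, so $t_4-\ell$ precedes $I$. At least $m/3-1$ free letters before $I$ are then prescribed.
- If $\ell>m/2$, either $t_4$ precedes $I$ or $\ell$ does not divide $t_1-t_4$. The $\lfloor m/2\rfloor$ letters preceding $b(t_1)$ are distinct free variables, and each must equal another variable. This imposes at least $m/4-1$ independent conditions.

The total probability is $O(N^{105}P^{-7/6})=o(1/P)$.

For the last claim, the letters preceding the two matching histories must differ, which gives $1/(2P)$. Given this, any specified earlier match is impossible or imposes at least $m/2$ independent conditions. The relative correction is $O(N^{42}P^{-1/2})$. ∎

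**Lemma 8.** *Start from zero scores. With probability $1-o(1/P)$, at most $N^5$ of the first $N^{21}$ turns are repeats.*

*Proof.* By Lemma 7 it suffices to bound the first run. Given $(t_0,\ell)$, the payoffs before $t_0$ are those of the ideal game. Put $\Delta=U(t_0)-U(t_0-\ell)$. While the run lasts, the scores at turn $u+n\ell$ are $U(u)+n\Delta$, for $t_0-\ell\le u<t_0$. Let $\eta>0$ be a small constant.

*Case 1: $\ell\le\eta N$.* By Lemma 1 we may condition on scores of norm at most $N$ at time $t_0-\ell$. Replace the next $\ell$ payoff arrays by fair ones. The true law has density at most $2^\ell$ with respect to this one, under which the agents are independent.

Let $g_i$ be the total payoff of agent $i$ on circuit $n=N^3$. On that circuit she plays only maximizers of $\Delta_i$. Her payoff at each turn equals the increase of her top score, unless the lead is tied. Using uncentred scores,
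$$|g_i-\max_j\Delta_{ij}|\le2T_i,$$
where $T_i$ counts the turns of the first circuit at which two of her scores agree. So $g_i/\sqrt\ell$ has a uniformly bounded exponential moment.

Given everything except her payoff vector $v$ at turn $u$, her mean payoff at turn $u+n\ell$ has the form
$$\tfrac12\,\mathbb E\langle v,\chi(z+nv)-\chi(z-nv)\rangle .$$
The integrand is nonnegative, since $\chi$ is a subgradient of the maximum. The mean is at least $c$ when $\Delta_i-v$ has a tied maximum, which has probability at least $c/\sqrt\ell$. Hence $\mathbb Eg_i\ge c\sqrt\ell$.

Survival of the run requires $\sum_ig_i<0$. This has true probability at most $2^\ell e^{-cN}$, which is negligible for small $\eta$.

*Case 2: $\ell>\eta N$.* Mark $m^2$ consecutive turns $u$, starting $\lceil\eta N/4\rceil$ turns after $t_0-\ell$. Test each column on the leaders of $U(u)$ and on the leaders of $U(u)+\Delta$. The true law is obtained by conditioning the first tests to be negative. Survival requires the second tests to be negative too.

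Lemma 5 applies, by Lemma 4 and by (3) at time $t_0$. The first test has mean zero. The second has bounded mean, because changing one marked step changes the law of $U_i(t_0)$ by $O(N^{-1/2})$, by Lemma 2. Their correlation is at most $1-c$. Indeed, the scores are $O(\sqrt N)$ with probability at least $1/2$, and steering in the last $\eta N/2$ turns can then make any label lead $U(u)+\Delta$.

Each column therefore ends the run with probability at least $c$, independently in the Gaussian approximation. The survival probability is at most $e^{-cm^2}+e^{-N^c}$. ∎

## 7. Volatility at Early Times

**Proposition 9.** *Start from $\nu$. Uniformly for $N^{20}\le t\le N^{21}$,*
$$\mathbb EA(t)^2=N-(c_s+o(1))N^2/P .$$

*Proof.* The event that $t$ is fresh contributes zero to $\mathbb E[y(t)^2-1]$. By Lemmas 6 and 7, with error $o(N/P)$ we need only consider $t=t_0+n$ in the first run, with $n\le R=m^C$. Given $(t_0,\ell)$, let $\Theta(\ell,n)$ be the expectation of $y(t)^2-1$ on the event that the run reaches $t$. We evaluate it by (5) and (6).

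For $\ell\le R$, the Gaussian $Y(t)$ has mean $O(R)$, and the conditioning on first visits has density at most $2^{R+1}$. So $|\Theta|\le N^{o(1)}$, and these lags contribute $o(N/P)$.

For $\ell>R$ there are $n+1$ columns, each visited twice and independent in the Gaussian approximation. Each of the first $n$ gives a factor $q(\Gamma_N(\ell))$, and the last gives (1). Thus
$$\Theta(\ell,n)=-\frac{2\beta}sG_N(\ell)\,q(\Gamma_N(\ell))^n+O(N^{-c}).$$
We use this for $\ell\le N^{1+c/2}$, where the errors sum to $o(N)$.

For larger $\ell$, Lemma 1 makes $U(t_0)$ independent of everything up to turn $t_0-\ell+R$, with negligible error. Under this independence, neither the survival of the run nor the strategies played at $t$ involve the array $e(t-\ell)$. That array is conditionally uniform on a half of the cube which contains one of each pair $\pm e$. Since $y(t)^2$ is even in it, its conditional mean is exactly 1. These lags therefore contribute negligibly.

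Summing over $n$ and using Lemma 7,
$$\mathbb E y(t)^2-1=-\frac{\beta}{sP}\sum_{\ell\le N^{1+c/2}}\frac{G_N(\ell)}{1-q(\Gamma_N(\ell))}+o(N/P).$$
Lemma 3 and dominated convergence give the result. ∎

## 8. Volatility at Late Times

At times beyond $P$, fresh turns are no longer typical. We show instead that, for a fixed table of strategies, the game forgets its state. The idea of bounding moments by running many walks in one gradually revealed environment is familiar from random directed graphs [16].

Divide time into *segments* of $L=N^{20}$ turns. Call a segment *regular* if:

1. no $w$-word ends more than $N^6$ of its histories;
2. its outcome string has probability at most $e^{-N^{10}}$, given the table and its initial state;
3. its final scores satisfy $|U_i|\le N^7$ for all $i$.

Regularity involves only the columns which the segment visits.

Let $\mathcal Z$ be the set of states $(U,\mu)$ satisfying condition 3, so that $|\mathcal Z|\le e^{N^2}$. We condition $\nu$ on $\mathcal Z$, a negligible change. For a fixed table, let $K(z,z')$ be the probability of a regular segment from $z$ to $z'$. Put
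$$\Pi(z,z')=\nu(z'),\qquad D=K(I-\Pi),\qquad \hat K=D+\Pi .$$
The Markov kernel $\hat K$ runs one segment, and resets the state to $\nu$ if that segment is irregular.

**Lemma 10.** *(a) Start with all $|U_i|\le N$. The event that the first $N^{21}$ turns contain at most $N^5$ repeats and also an irregular segment is negligible.*

*(b) For every $z\in\mathcal Z$, $\ \sum_{z'}|\mathbb ED(z,z')|\le C\varepsilon$.*

*Proof.* Consider $N^{14}$ consecutive fresh turns which begin with $|U_i|\le N^8$. We discard negligible events throughout. By Lemma 1, all $|U_i|\le N$ after the first $N^9$ of these turns. A strategy which leads for $N^2$ turns loses order $N^{3/2}$ relative to the others. So agent 1 has a tied lead at no fewer than $N^{11}$ turns.

Let $\omega_t$ be the probability, over tie-breaks, of the outcome that occurs at turn $t$. Its mean given the past is the probability that two independent tie-breaks give the same outcome. At a fresh turn with a tie this is at most $1-c/\sqrt N$. Markov's inequality gives $\prod_t\omega_t\le e^{-N^{10}}$. So a segment containing such a stretch satisfies condition 2.

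(a) By Lemma 1, no stretch of fresh turns increases $|U_i|$ by more than $N$. This gives condition 3. Each segment contains $N^{14}$ consecutive fresh turns, which gives condition 2. The probability that fresh turns write some $w$-word at $m$ disjoint places is at most $N^{21m}2^{-w(m-1)}$. So each $w$-word occurs $O(mN^5)$ times, which gives condition 1.

(b) Before its first escape, at time $\vartheta$, the play uses only the $2w$-words of its initial history. So the segment is irregular if $\vartheta>mN^6$. Otherwise, with probability at least $1-\varepsilon$, it never fails and follows the ideal game from $\vartheta$ on. Condition 1 is then decided by time $\vartheta+w$, and conditions 2 and 3 hold. By Lemma 1 the final state of the ideal game, given the past at $\vartheta+w$, has law $\nu$ up to negligible error. Thus $\mathbb EK(z,\cdot)$ is within $C\varepsilon$ of a multiple of $\nu$. ∎

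We also need a combinatorial fact about the texts of Section 6.

**Lemma 11.** *Suppose a text has $n$ restarts and failures in total, and no segment is entirely bound. Then at most $C_1n$ segments share a history with another segment, where $C_1$ is absolute.*

*Proof.* There are at most $n$ escapes and $n$ bound stretches, and each stretch is shorter than $2L$. Call a free turn *mature* if its age is at least $2w$. The other turns meet $O(n)$ segments.

Call a $2w$-word a *track word* if it first appears at a mature turn. All its $w$-subwords were then new. Every other $2w$-word lies in an initial history or within $2w$ letters of an escape. These places form at most $2n$ *junction strings*, each of length at most $4w$.

If a bound play passes from one track word to another, their first appearances are consecutive, because they share a $w$-word. So the track words used by bound stretches form runs of consecutive first appearances, each shorter than $2L$. A run begins either at the start of a stretch, or with a word whose first $2w-1$ letters lie in a junction string.

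Two beginnings placed fewer than $w$ letters apart in a junction string share a $w$-word. Their first appearances are therefore at most $w$ turns apart. Hence each junction string accounts for $O(1)$ segments, and all the runs lie in $O(n)$ segments.

Any remaining segment has only fresh turns, and none of its histories recurs at a bound turn. It shares no history with another segment. ∎

For a function $g$ of the values $A(t)$ in a segment, with $|g|\le1$, put
$$\phi_g(z)=\mathbb E_z[g\,\mathbf 1_{\rm regular}\mid\text{table}].$$

**Proposition 12.** *For each $\kappa'$ there is an integer $r$ such that, for each $g$, the oscillation of $\hat K^r\phi_g$ on $\mathcal Z$ is at most $P^{-\kappa'}$ with probability at least $1-e^{-N^2}$.*

*Proof.* Since $D\Pi=0$, the function $\hat K^r\phi_g-D^r\phi_g$ is constant. We estimate $\mathbb E(D^r\phi_g(z))^k$ for $k=2N^2$. In each of its $kr$ factors $D$, write
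$$D=\mathbb ED+\sum_\gamma(K_\gamma-\mathbb EK_\gamma)(I-\Pi),$$
where $K_\gamma$ is the contribution of the sequence of histories $\gamma$. Decompose $\phi_g$ over paths too. Since $K_\gamma$ depends only on the columns of $\gamma$, a term has zero mean unless every centred path shares a history with another path in that term.

In the remaining terms, bound each centred factor by $(K_\gamma+\mathbb EK_\gamma)(I+\Pi)$. By Lemma 10(b), bound $|\mathbb ED|$ by $C\varepsilon$ times a substochastic kernel, which we call a *jump*.

This leaves $5^{kr}$ experiments, in each of which $k$ chains are run in succession. A segment uses either the common table or an independent private one. A jump is a restart. We realize $\Pi$ by writing a padding segment of $L$ fair letters and redrawing the scores. The whole text is shorter than $N^{23}$.

An experiment with $j$ jumps contributes at most $(C\varepsilon)^j$ times the probability of the following event: all played segments are regular, and each of the $kr-j$ centred segments shares a history with another segment.

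As long as there have been at most $kr$ failures, there are at most $N^3$ forks. A regular, entirely bound segment then meets forks at most $N^9$ times. It has at most $2^{N^9+1}$ possible outcome strings, each of probability at most $e^{-N^{10}}$. A padding segment stays bound with probability at most $(N^{23}2^{-2w})^{L/(2w)-2}$. So the chance that any segment is entirely bound during this period is at most $e^{-N^9}$.

Otherwise let $f$ be the number of failures. Either $f>kr$, or Lemma 11 gives $kr-j\le C_1(k+j+f)$. For $r\ge2C_1$, both imply $j+f\ge c_1kr$ with $c_1>0$ absolute. By (8), at least $f$ failures occur with probability at most $2^{k(r+1)+f}\varepsilon^f$. Consequently
$$\mathbb E(D^r\phi_g(z))^k\le C^{kr}\big(\varepsilon^{c_1kr}+e^{-N^9}\big)\le\big(C'P^{-c_1/4}\big)^{kr}.$$
Take $r$ large, apply Markov's inequality, and sum over the at most $e^{N^2}$ states. ∎

**Proof of the Theorem.** Take $\kappa'=\kappa+2$, and let $\lambda$ be the initial law of the game. By Proposition 12, for every $n\ge r$,
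$$\mathbb E\,\lambda\hat K^n\phi_g=\mathbb E\,\nu\hat K^r\phi_g+O(P^{-\kappa-2}). \tag{9}$$

First take $g=1$. By Lemmas 6 and 10(a), the right side is $1-O(P^{-\kappa-2})$. So each segment after the first $r$ is irregular with probability $O(P^{-\kappa-2})$. By Lemmas 8 and 10(a), the first $r$ are regular with probability $1-o(1/P)$. Hence, with probability $1-o(1/P)$, no reset occurs up to time $P^\kappa+L$, and the chain $\hat K$ is the true game.

Now write $t=nL+u$ with $0\le u<L$. Take $g$ to be $A^2/N^2$ at turn $u$ of the segment. Then (9) gives
$$\mathbb EA(t)^2=\mathbb E_\nu A(rL+u)^2+o(N^2/P).$$
Proposition 9 yields (2). ∎

## 9. Summary

For $C_0\log_2N\le m\le N^{o(1)}$, and at times from $N^{21}$ to any fixed power of $2^m$, the original minority game beats coin tossing on average for every fixed $s\ge2$. The relative gain in variance is $(c_s+o(1))N/2^m$. In (1) the crowd's over-reaction is outweighed by its anticorrelation with the earlier attendance. Real histories enter through the run length $1/(1-q)$.

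The gain in this regime is small, and the theorem does not give its sign for an individual draw of strategies. Infinite times, and the neighbourhood of the minimum where $2^m$ is of order $N$, are not covered.
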